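\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{prop}{Proposition}

\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[]{Randomly Pivoted Partial Cholesky:\\ a short proof of the Frobenius contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinerberger proved that one step of the Cholesky algorithm on a symmetric, positive-definite $A \in \mathbb{R}^{n \times n}$, with the pivot $i$ drawn with probability proportional to $A_{ii}^2$, contracts the squared Frobenius norm in expectation. We give a proof in a few lines: $A$ is the residual plus a rank-one matrix, both are positive semi-definite, and so the cross term in $\|A\|_F^2$ can be dropped. Separately, we determine which powers of the diagonal give the contraction factor $1-1/n$ for which Schatten norms.
\end{abstract}

\maketitle

\section{Introduction}

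\subsection{One step of Cholesky.}
We are interested in low-rank approximation of a symmetric, positive-definite (spd) matrix $A \in \mathbb{R}^{n\times n}$ with rows $A_1, \dots, A_n$. The partial Cholesky algorithm picks a pivot $i$, moves the rank-one matrix $A_i^T A_i/A_{ii}$ into the approximation, and continues with the residual
$$ B = A - \frac{A_i^T A_i}{A_{ii}}.$$
The diagonal of the residual is cheap to track, so it is used to choose the pivot. Chen-Epperly-Tropp-Webber \cite{chen} describe the family of rules
$$ \mathbb{P}(\mbox{the pivot is } i) = \frac{A_{ii}^{\beta}}{\sum_{j=1}^n A_{jj}^{\beta}}, \qquad \beta \geq 0,$$
which runs from uniform sampling at $\beta = 0$ to the greedy rule as $\beta \to \infty$.

\subsection{The cases $\beta = 1$ and $\beta=2$.}
The rule analyzed in \cite{chen} is $\beta = 1$. Its one-step analysis is easy because the trace is additive: the step removes $\|A_i\|_{\ell^2}^2/A_{ii}$ from the trace, the probability cancels the denominator, and
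$$ \mathbb{E} \tr(B) = \tr(A) - \frac{\tr(A^2)}{\tr(A)} \leq \left(1 - \frac1n\right) \tr(A).$$
Steinerberger \cite{stein} found the counterpart for $\beta = 2$ and the Frobenius norm. The purpose of this note is to show that it is just as easy: the squared Frobenius norm is superadditive on positive semi-definite matrices, and that is enough.

\section{Results}

\subsection{Frobenius norm.}
We give a new proof of the main result of \cite{stein}.

\begin{thm}[Steinerberger]
Let $A \in \mathbb{R}^{n \times n}$ be spd and let $B$ be the residual after a pivot drawn with $\beta = 2$. Then
$$ \mathbb{E} \| B\|_F^2 \leq \|A\|_F^2 - \frac{\sum_{i=1}^{n} \|A_{i}\|_{\ell^2}^{4}}{\sum_{i=1}^{n} A_{ii}^2} \leq \left( 1 - \frac{1}{n} \right) \|A\|_{F}^2.$$
\end{thm}

The proof in \cite{stein} expands the residual in terms of $A$ and has two lemmas. The first computes $\mathbb{E}\|B\|_F^2$ by an integration over the sphere. This produces two terms of opposite sign, one of them involving $A^3$. The second compares these terms by means of the spectral theorem and an inequality between moments of the eigenvalues.

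We expand in the other direction, $A$ in terms of the residual. Then all terms are nonnegative and there is nothing to compare. The formula for $\mathbb{E}\|B\|_F^2$, the matrix $A^3$ and the eigenvalues all disappear. The only input to the first inequality is the fact that makes the Cholesky algorithm run at all: $B$ is positive semi-definite. The complete proof, including this fact, is \S\ref{sec:proof}. The Remarks after it recover the refined bound and both corollaries of \cite{stein}.

\subsection{Other Schatten norms.}
The following complement plays no role in the proof of the Theorem. Steinerberger \cite[\S 2.3]{stein} asks whether $\beta \geq p$ guarantees rapid decay of the Schatten $p$-norm, given by $\|A\|_p^p = \tr(A^p)$. We take rapid decay to mean the factor $1-1/n$ that is known for $\beta=p=1$ and $\beta=p=2$. In this sense the answer is no, and the right condition bounds $\beta$ from above.

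\begin{prop}
Let $1 \leq p < \infty$ and $0 \leq \beta < \infty$, and draw the pivot with exponent $\beta$. If $\beta p \leq \beta + p$, then every spd $A \in \mathbb{R}^{n\times n}$ satisfies
$$ \mathbb{E} \|B\|_p^p \leq \left(1 - \frac1n\right) \|A\|_p^p.$$
If $\beta p > \beta + p$, there is no $c>0$ such that $\mathbb{E} \|B\|_p^p \leq (1 - c/n) \|A\|_p^p$ for all $n$ and all spd $A \in \mathbb{R}^{n \times n}$.
\end{prop}

Thus $\beta = p$ works exactly when $p \leq 2$, and $\beta = 2$ is the largest exponent that gives the factor $1-1/n$ for the squared Frobenius norm.

\subsection{Related results.}
The history of the algorithm is told in \cite[\S 3]{chen}; recent bounds for many steps with $\beta = 1$ are due to Epperly \cite{epperly} and Divan-Gilles \cite{divan}. The Theorem is discussed in Epperly's thesis \cite[\S 4.4]{thesis}, but we know of no earlier proof other than the one in \cite{stein}.

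Our ingredients are classical. Positivity of the Schur complement $B$ is a textbook fact. The superadditivity is the elementary case $p=2$ of McCarthy's inequality \cite{mccarthy}, which states that $\tr((X+Y)^p) \geq \tr(X^p) + \tr(Y^p)$ for positive semi-definite $X,Y$ and $p \geq 1$. Persson-Meyer-Musco \cite[Lemma 2.3]{persson} have already applied that inequality to Nystr\"om approximations, of which a Cholesky step is an example, in their work on matrix functions. What we add is the observation that it replaces both lemmas of \cite{stein}. The one-line argument for the second inequality of the Theorem is Steinerberger's. The proof of the Proposition uses the projection formula for the residual from Gittens-Mahoney \cite[Lemma 1]{gittens} and the usual proof of Peierls' inequality. Its counterexample is in the spirit of the bad examples for greedy pivoting in \cite{chen} and for $\beta>1$ in \cite[\S 4.4]{thesis}. No result from these papers is assumed below.

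\section{Proofs}

\subsection{Proof of the Theorem.}\label{sec:proof}

\begin{proof}
Fix the pivot $i$ and let $v = A_i^T/\sqrt{A_{ii}}$, so that $A = B + vv^T$. The residual is positive semi-definite: for $x \in \mathbb{R}^n$ and $t = A_i x/A_{ii}$, completing the square gives
\begin{equation}\label{eq:psd}
x^T B x = x^T A x - \frac{(A_i x)^2}{A_{ii}} = (x - t e_i)^T A\, (x - t e_i) \geq 0,
\end{equation}
where $e_i$ is the $i$-th coordinate vector. Squaring $A_{jk} = B_{jk} + v_j v_k$ and summing,
\begin{equation}\label{eq:main}
\|A\|_F^2 = \|B\|_F^2 + 2\, v^T B v + \|v\|_{\ell^2}^4 \geq \|B\|_F^2 + \frac{\|A_i\|_{\ell^2}^4}{A_{ii}^2}.
\end{equation}
Averaging with the probabilities $A_{ii}^2/\sum_j A_{jj}^2$ gives the first inequality. The second follows from Cauchy-Schwarz:
\[ \sum_{i=1}^n \|A_i\|_{\ell^2}^4 \geq \frac1n \left( \sum_{i=1}^n \|A_i\|_{\ell^2}^2 \right)^2 = \frac{\|A\|_F^4}{n} \geq \frac{\|A\|_F^2}{n} \sum_{i=1}^n A_{ii}^2. \qedhere \]
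\end{proof}

\textbf{Remarks.}
\textit{1. Singular matrices.} The proof applies to every positive semi-definite $A \neq 0$, and hence to later steps of the algorithm. If $A_{ii} = 0$, then $i$ is never chosen, and it contributes to none of the sums since $A_{ij}^2 \leq A_{ii}A_{jj} = 0$.

\textit{2. The other bounds in \cite{stein}.} Inequality \eqref{eq:main} is Corollary 1 there. Corollary 2, that the pivot maximizing $\|A_i\|_{\ell^2}^2/A_{ii}$ achieves the factor $1-1/n$, follows because the maximum of $\|A_i\|_{\ell^2}^4/A_{ii}^2$ is at least its average. Finally, we have
$$v^TBv + \|v\|_{\ell^2}^4 = v^TAv = \frac{(A^3)_{ii}}{A_{ii}}.$$
Dropping only one of the two copies of $v^TBv$ in \eqref{eq:main} and averaging therefore gives the refinement from \cite[\S 3.3]{stein},
$$ \mathbb{E}\|B\|_F^2 \leq \|A\|_F^2 - \frac{\sum_{i=1}^n A_{ii} (A^3)_{ii}}{\sum_{i=1}^n A_{ii}^2}.$$
The same identity explains the moment inequality $A_{ii}(A^3)_{ii} \geq \|A_i\|_{\ell^2}^4$ of \cite[Lemma 2]{stein}: it is the positivity of the residual, tested on $v$.

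\textit{3. Equality.} For spd $A$, \eqref{eq:psd} shows that $v^TBv = 0$ exactly when $v$ is a multiple of $e_i$. So diagonal matrices, for which the first inequality of the Theorem is known to be an equality \cite{stein}, are the only spd matrices with this property.

\subsection{Proof of the Proposition.}

\begin{proof}
Assume first that $\beta p \leq \beta + p$. Jensen's inequality in an eigenbasis of $A$ gives, for every unit vector $w$,
\begin{equation}\label{eq:jensen}
w^T A^r w \leq (w^T A^p w)^{r/p}, \qquad 0 \leq r \leq p.
\end{equation}
Fix the pivot $i$, consider the unit vector $u = A^{1/2} e_i/\sqrt{A_{ii}}$, and set $P = I - uu^T$ and $t_i = (u^T A^p u)^{1/p}$. For $X = PA^{1/2}$ we have $X^TX = B$ and $XX^T = PAP$, so these two matrices have the same eigenvalues. Complete $u$ to an orthonormal eigenbasis $u, w_2, \dots, w_n$ of $PAP$. The eigenvalues are $0$ and the numbers $w_j^T A w_j$, and \eqref{eq:jensen} with $r=1$ yields
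\begin{equation}\label{eq:drop}
\|B\|_p^p = \sum_{j=2}^n (w_j^T A w_j)^p \leq \sum_{j=2}^n w_j^T A^p w_j = \|A\|_p^p - t_i^p.
\end{equation}
Applying \eqref{eq:jensen} to $u$, with $r=1$ and with $r = p-1$, we also get
$$ A_{ii} \leq \frac{\|A_i\|_{\ell^2}^2}{A_{ii}} = u^TAu \leq t_i \qquad \mbox{and} \qquad (A^p)_{ii} = A_{ii}\, u^T A^{p-1} u \leq A_{ii} t_i^{p-1}.$$
Define $z_i > 0$ by $z_i^{\beta + p} = A_{ii}^{\beta} t_i^p$. Then $z_i \geq A_{ii}$ and, since $\beta p/(\beta+p) \leq 1$,
$$ z_i^p = t_i^p \left(\frac{A_{ii}}{t_i}\right)^{\beta p/(\beta + p)} \geq A_{ii} t_i^{p-1} \geq (A^p)_{ii}.$$
The sequences $z_i^{\beta}$ and $z_i^p$ are similarly ordered, so Chebyshev's sum inequality gives
$$ \sum_{i=1}^n A_{ii}^{\beta} t_i^p = \sum_{i=1}^n z_i^{\beta} z_i^p \geq \frac1n \left(\sum_{i=1}^n z_i^{\beta}\right) \left(\sum_{i=1}^n z_i^p\right) \geq \frac{\|A\|_p^p}{n} \sum_{i=1}^n A_{ii}^{\beta}.$$
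Averaging \eqref{eq:drop} over the pivot proves the first claim.

Now assume $\beta p > \beta + p$, so that there is an $s$ with $1/\beta < s < 1 - 1/p$. Let $n = 2m$, let $J$ be the $m \times m$ matrix of ones, and take
$$ A = \begin{pmatrix} m^s I & 0 \\ 0 & J \end{pmatrix}.$$
A pivot in the first block lowers $\|A\|_p^p$ by $m^{sp}$. A pivot in the second block lowers it by $m^p$, and that block is chosen with probability $1/(1+m^{s\beta})$. Since $\|A\|_p^p \geq m^p$,
$$ 1 - \frac{\mathbb{E}\|B\|_p^p}{\|A\|_p^p} \leq m^{-(1-s)p} + m^{-s\beta}.$$
Both $(1-s)p$ and $s\beta$ exceed $1$. Given $c>0$, the right-hand side is therefore less than $c/n$ for large $m$. Fix such an $m$. The diagonal of $A$ is positive, so by continuity the left-hand side remains less than $c/n$ for the spd matrix $A + \varepsilon I$ when $\varepsilon > 0$ is small.
\end{proof}

\begin{thebibliography}{9}

\bibitem{chen} Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber, Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations, Comm. Pure Appl. Math. (2025), doi:10.1002/cpa.22234, arXiv:2207.06503.

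\bibitem{divan} R. Divan and M. A. Gilles, Convergence rates of randomly pivoted methods for low-rank approximation, arXiv:2609.06287.

\bibitem{thesis} E. N. Epperly, Make the most of what you have: Resource-efficient randomized algorithms for matrix computations, PhD thesis, California Institute of Technology, 2025, arXiv:2512.15929.

\bibitem{epperly} E. N. Epperly, A new analysis of the randomly pivoted Cholesky algorithm, arXiv:2608.20633.

\bibitem{gittens} A. Gittens and M. W. Mahoney, Revisiting the Nystr\"om method for improved large-scale machine learning, arXiv:1303.1849.

\bibitem{mccarthy} C. A. McCarthy, $c_p$, Israel J. Math. 5 (1967), 249--271.

\bibitem{persson} D. Persson, R. A. Meyer and C. Musco, Algorithm-agnostic low-rank approximation of operator monotone matrix functions, arXiv:2311.14023.

\bibitem{stein} S. Steinerberger, Randomly pivoted partial Cholesky: random how?, arXiv:2404.11487.

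\end{thebibliography}

\end{document}
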